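# Temporal Groups Make the False Alarm Rate of Structured Sparsity-based Moving Object Detection Jump

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured sparsity is used in satellite videos to keep noise out of the foreground, with groups formed by a window sliding over each frame. We ask how the false alarm rate depends on the penalty weight, and whether it matters that the window does not extend in time. For every window confined to one frame, the rate is continuous in the weight. For every box window of large enough volume whose three sides are at least two, it jumps at one weight from almost its largest possible value to almost zero. This includes the usual 3×3 window extended over enough frames. The proof routes a network flow scale by scale. It also gives a first-order transition for ground states of the three-dimensional random field Ising model with weak disorder, with no symmetry or tail assumption.

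## I. Introduction

Moving objects in a satellite video can be detected by splitting it into a low-rank background and a sparse foreground. Low-rank and Structured Sparse Decomposition (LSD) [2] penalizes the foreground by the sum of its $\ell_\infty$ norms over overlapping 3×3 windows, following [3]. Zhang, Jia, Hu and Chanussot [1] developed an online version, O-LSD. They credit its precision to the suppression of noise by this penalty, and they tune the penalty weight from detection curves.

No group in O-LSD contains pixels of two frames, which is what makes the penalty separable over frames. Yet vehicles move slowly in satellite videos, so windows spanning several frames are an obvious next step. How does the false alarm rate depend on the weight, and what changes when the window extends in time?

Existing analyses do not answer this. Tail bounds for the dual norm [4] concern the event that there is no false alarm at all. The noise response of a related penalty was calibrated by simulation in [5]. The dual problem is a form of load balancing, which Hajek studied on infinite networks [6].

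The closest results concern the random field Ising model (RFIM), where Imry and Ma predicted that dimensions two and three differ [7]. In the plane, disorder removes the jump of the magnetization [8], [9], and the length scale involved is now well understood [10], [11]. In three dimensions the jump survives weak disorder [12]–[14]. Those proofs use the symmetry between the two phases, which places the jump at zero field. The extension in [15] also assumes a local symmetry, while Zahradník [16] proposed a Pirogov–Sinai approach to non-symmetric models. In our problem no symmetry exchanges foreground and background, and the disorder is the magnitude of the noise, which is skewed.

**Table I. Related results on jumps under weak disorder**

| Work | Dimension | Disorder | Conclusion |
|---|---|---|---|
| [8] | 2 | Need not be symmetric | No jump |
| [12], [13] | 3 | Symmetric, Gaussian tails | Jump at zero field |
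| [14] | ≥ 3 | Gaussian | Jump at zero field |
| This paper (ground states only) | 3 | No symmetry or tail condition | Jump at a tuned parameter |

This paper makes three contributions.

1. It proves that space–time windows produce an almost total jump in the false alarm rate. This is the main result.
2. It proves that spatial windows never produce a jump, by adapting the argument of [8], [9].
3. It gives a multiscale flow construction which also covers the RFIM with arbitrary weak disorder. We know of no earlier proof in this generality.

The construction borrows several ideas. Averaging weak fields while isolating strong ones is the strategy of [12], [13]. The reduction to flows is Picard's [17]. Tolerating a bounded number of bad boxes follows [18], routing through random intermediate points follows [19], and tuning by nested intervals follows [20].

Section II gives the construction and the theorems, Section III gives examples, and Section IV concludes. The proofs are in the appendices.

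## II. Proposed Method

### A. Foreground Separation with Space–Time Groups

Let $\Lambda_n=\{0,\dots,n-1\}^3$ be a video whose third coordinate is time, and let the window $Q\subset\mathbb Z^3$ be finite and nonempty. Given the residual $\mathbf u$ after background subtraction, the foreground is

$$\hat{\mathbf s}=\arg\min_{\mathbf s}\ \tfrac12\|\mathbf u-\mathbf s\|_2^2+\lambda\sum_{y\in\mathbb Z^3}\big\|\mathbf s_{|(y+Q)\cap\Lambda_n}\big\|_\infty .\tag{1}$$

For a 3×3×1 window, this is the foreground step of O-LSD with $\lambda=\lambda_2$. As in [1], detections form a thresholded mask $\hat A=\{i:|\hat s_i|>t\}$, where $t\ge0$ is fixed. When $\mathbf u$ is pure noise, the false alarm rate is

$$\rho(\lambda)=\lim_{n\to\infty}n^{-3}\,\mathbb E|\hat A|.$$

Put $X_i=(|u_i|-t)_+$ and $X(A)=\sum_{i\in A}X_i$. Let $F(A)$ count the translates of $Q$ that meet $A$. The function $F$ is increasing and submodular. By Lemma A.1, $\hat A$ is the smallest maximizer in

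$$\Phi_n(\lambda)=\max_{A\subset\Lambda_n}\,[X(A)-\lambda F(A)].\tag{2}$$

Extend the noise to $\mathbb Z^3$. A pixel is *undecided* if, for every finite set $V$ containing it, either label can be given to it by changing $\mathbf u$ outside $V$ in a large enough video. Let $\nu(\lambda)$ be the probability that a given pixel is undecided.

### B. Reformulation as a Lattice Network

A network has real supplies on its nodes. Its arcs come in opposite pairs and have capacities in $[0,\infty]$. A flow is a real antisymmetric function on arcs that is at most the capacity. *Pushing* a flow subtracts it from the capacities and subtracts its net outflow from the supplies.

A *lattice network* has a translation-invariant graph in which each site $x\in\mathbb Z^3$ carries finitely many nodes, including an *anchor* $o_x$. All distances are in the sup norm. We require the following.

- **(N1)** Only anchors have nonzero supply. The supply of $o_x$ is written $z(x)$.
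- **(N2)** Each nearest-neighbor bond $xy$ has a *link*: a path from $o_x$ to $o_y$ within these two sites, with capacity at least 1 in both directions. Different links share no arc.
- **(N3)** Arcs join sites at distance at most 3. If an arc joins different sites, one of its ends can reach the anchor of its own site, and one can be reached from the anchor of its own site. These paths may be empty, and they use only arcs of infinite capacity within the site.

Let $Q=\prod_{a=1}^3\{0,\dots,k_a-1\}$ with every $k_a\ge2$. Put $\ell_a=\lfloor(k_a+1)/3\rfloor$ and $v=\ell_1\ell_2\ell_3$, so that $3\ell_a-1\le k_a\le3\ell_a+1$. Site $x$ receives the *cell* of pixels $\prod_a[\ell_ax_a,\ell_ax_a+\ell_a)$. It also receives the $v$ windows $y+Q$ with $\ell_ax_a-\ell_a<y_a\le\ell_ax_a$. Each of these windows contains the cells of $x,x+e_1,x+e_2,x+e_3$.

The nodes of site $x$ are its pixels, with supplies $X_i$, three copies of each of its windows, with supply $-\lambda/3$ each, and four nodes $o_x,w_{x,1},w_{x,2},w_{x,3}$ with zero supply. The following *forward arcs* have infinite capacity, and their reverses have capacity zero:

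- from each pixel to its anchor, and to all copies of all windows containing it;
- from $o_x$ and from $o_{x+e_a}$ to $w_{x,a}$;
- from $w_{x,a}$ to the $a$-th copy of each window of $x$.

Push $X_i$ from each pixel to its anchor, $\lambda v/6$ along each arc of the second kind, and $\lambda/3$ along each arc of the third kind. Then divide all supplies and capacities by $\lambda v/6$. The result is a lattice network with links $(o_x,w_{x,a},o_{x+e_a})$ and

$$z(x)=6(\bar X_x/\lambda-1),\tag{3}$$

where $\bar X_x$ is the average of $X$ over the cell.

### C. Multiscale Flow Routing

The aim is to cancel almost all supply, except for some that is permanently trapped in rare places. Fix a large integer $N_0$, assume $|z|\le N_0$, and put

$$N_j=N_0^{8^j},\quad L_j=N_j/N_0,\quad \theta_j=L_j^{8/5}/N_0,\quad c_j=4^{-j},\quad \gamma_j=400^jL_j^{-2}.$$

For large $N_0$ and all $j$,

$$\theta_j\gamma_j\le c_jN_j^{-1/4},\qquad c_j\ge N_j^{-1},\qquad \theta_{j+1}\ge N_j^{10}.\tag{4}$$

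Tile the sites by cubes of side $L_j$, called $j$-boxes. A *state of level $j$* consists of:

- a pushed flow;
- disjoint sets $T^+,T^-$ of *trapped* nodes, the other nodes being *free*;
- a set of *open* bonds;
- a set of *good* $j$-boxes, the others being *bad*;
- for each good box $b$, a probability measure $\mu_b$ on its sites, whose support is its *core*.

A *chain* is a sequence of sites with steps of length at most 6. A state must have five properties.

- **(P1)** Supplies vanish off the anchors, and $|z|\le N_j$. No arc of positive capacity leaves $T^+$ or enters $T^-$, and $\pm z\ge0$ on $T^\pm$.
- **(P2)** Links of open bonds consist of free nodes and have capacity at least $c_j$ in both directions.
- **(P3)** In a good box $b$, core anchors are free, and every free anchor has $|z(x)|\le\theta_j\mu_b(x)$.
- **(P4)** Let $b,b'$ be equal or face-adjacent good boxes. Any core sites $x\in b$ and $x'\in b'$ are joined by a random path of open bonds inside $b\cup b'$. When $(x,x')\sim\mu_b\otimes\mu_{b'}$, each bond is used at most $\gamma_j$ times in expectation.
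- **(P5)** Suppose a box and its 26 neighbors are good. Every chain that visits this box, and is not contained in the 27 boxes, meets one of their cores.

At level 0 nothing is trapped and all bonds are open. A site is good if $|z(x)|\le\theta_0$, and it is its own core.

To pass to level $j+1$, write $N=N_j$, $M=N^7$ and $r=N^6$. Call $j$-boxes *boxes* and $(j+1)$-boxes *blocks*, so that a block is a grid of $M^3$ boxes. Distances between boxes, or between blocks, are measured in their own units.

**Algorithm 1: one change of scale**

**1. Clusters.** Join two blocks containing bad boxes if their distance is at most 2. The components are *clusters*. A cluster is *small* unless it contains 21 bad boxes at mutual distances above 1000. Its *region* consists of the blocks within distance 1 of it, so different regions are disjoint. A block is *regular* unless it lies in the region of a cluster that is not small.

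**2. Cores.** Let $B$ be regular. A value of the $a$-th box coordinate is *shaded* for $B$ if it is within $r$ of the $a$-th coordinate of a bad box in $B$ or a neighboring block. A box of $B$ is *retained* if at least one of its coordinates is unshaded. Let $\mu_B$ be the average of $\mu_b$ over the retained boxes.

**3. Test.** Let $Y_b$ be the total free supply of $b$ if $b$ is good, and 0 otherwise. Put $\Sigma_B=\sum_{b\subset B}Y_b$. Let $J$ be the flow of Lemma A.3 that equalizes $Y$ on the grid $B$. Declare $B$ good if it is regular and

$$\|J\|_\infty\le\theta_jN^{1/10},\qquad|\Sigma_B|\le\theta_{j+1}/2.\tag{5}$$

**4. Averaging.** In each good block, add to $J$ the grid flow that spreads each box's share $\Sigma_B/M^3$ equally over the retained boxes, changing the coordinates in a fixed order. For each grid edge between good boxes $b,b'$, push its amount from $\mu_b$ to $\mu_{b'}$ along the paths of (P4). Within each good box, use those paths to turn the original free supply into $Y_b\mu_b$.

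**5. Clearing.** Treat each small cluster as follows. Boxes within distance 1 of its bad boxes are *dirty*, and those within distance $r$ form its *zone*. Build an auxiliary network on the free nodes of its region. Arcs inside the zone keep their current capacities. Other arcs on links of open bonds in the region get capacity $c_j/4$, and all remaining arcs are omitted. For free anchors put

$$\alpha(x)=\begin{cases}0,&x\text{ in a dirty box},\\ |z(x)|+\tfrac12\theta_{j+1}\mu_B(x),&\text{otherwise, where }x\in B.\end{cases}$$

- Push a maximum flow from the excesses $(z-\alpha)_+$ to the vacancies $(\alpha-z)_+$. Let $S^+$ be the nodes then reachable, along auxiliary arcs of positive capacity, from an anchor with $z>\alpha$.
- Remove $S^+$, and push a maximum flow from $(z+\alpha)_+$ to $(-z-\alpha)_+$. Let $S^-$ be the nodes that can then reach an anchor with $z<-\alpha$.
- Add $S^\pm$ to $T^\pm$, and close every bond that meets the zone.

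### D. Phase Transition Analysis

**Assumption 1.** The $u_i$ are independent and identically distributed. The variable $|u_i|$ has a continuous distribution function and finite mean, and $q=\mathbb P(|u_i|>t)>0$.

Write $m=\mathbb EX_i$. The rate $\rho$ exists by Proposition B.1, and always $\rho\le q$. For $t=0$ we have $q=1$. We begin with the windows used in LSD and O-LSD.

**Theorem II.1.** *Under Assumption 1, if $Q$ lies in one frame, then $\rho$ is continuous on $(0,\infty)$ and $\nu\equiv0$.*

Extending the window in time can reverse both conclusions.

**Theorem II.2.** *Under Assumption 1, for each $\varepsilon>0$ there is $V_0$ with the following property. For every $k_1\times k_2\times k_3$ window with all $k_a\ge2$ and $k_1k_2k_3\ge V_0$, there is $\lambda_c$ with $|\lambda_c/m-1|\le\varepsilon$ such that*

$$\rho(\lambda)\ge q-\varepsilon\quad(\lambda<\lambda_c),\qquad \rho(\lambda)\le\varepsilon\quad(\lambda\ge\lambda_c),\qquad \nu(\lambda_c)\ge q-2\varepsilon.$$

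The same construction applies to the RFIM. Let $|\partial A|$ count the bonds of $\mathbb Z^3$ with exactly one end in $A$.

**Theorem II.3.** *For each $\varepsilon\in(0,1)$ there is $\delta_0>0$ with the following property. Let $(\eta_x)_{x\in\mathbb Z^3}$ be i.i.d. with $\mathbb P(|\eta_x|>\delta_0)\le\delta_0$. Let $A\subset\Lambda_n$ maximize $\sum_{x\in A}(\eta_x+h)-|\partial A|$. Then there is $h_c\in[-\varepsilon,\varepsilon]$ such that $n^{-3}\mathbb E|A|$ is at most $\varepsilon+o(1)$ for $-1\le h<h_c$, and at least $1-\varepsilon-o(1)$ for $h_c<h\le1$.*

## III. Examples

### A. Parameter Setting

Take Gaussian noise of variance $\sigma^2$ and $t=0$. As the volume of a space–time window grows, $\lambda_c$ tends to $\sigma\sqrt{2/\pi}$. For a large enough fixed window, no weight gives a limiting false alarm rate between 1% and 99%. Thresholding at $t>0$ does not remove the jump. It moves it to about $\mathbb E(|u_i|-t)_+$.

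### B. Comparison between Windows

The rate is continuous for $k\times k\times1$ windows of every size. It jumps for $k\times k\times2$ when $k$ is large, so one extra frame is enough. It also jumps for $3\times3\times T$ when $T$ is large. At $\lambda_c$ with $t=0$, most labels cannot be certified from any bounded space–time neighborhood.

The value of $V_0$ given by the proof is very large, and the theorem does not decide the case of Gaussian noise with a 3×3×3 window. All results concern the foreground step with the background exactly removed.

## IV. Conclusion

Confining groups to one frame, as O-LSD does, guarantees that the false alarm rate responds continuously to the penalty weight. Large groups that extend in time make the response almost all-or-nothing. The cause is that accumulated noise in a space–time region grows more slowly than the capacity of its boundary.

## Appendix A. Technical Lemma

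In Appendices A and B, $C$ denotes absolute constants, independent of $j$ and $N_0$.

**Lemma A.1** (cf. [4], [21]). *The mask $\hat A$ is the smallest maximizer in (2), and it increases with $X$.*

*Proof.* By changing signs, assume $\mathbf u\ge0$, so that $\hat{\mathbf s}\ge0$. Optimality in (1) gives $\mathbf u-\hat{\mathbf s}=\sum_g\xi^g$, where $\xi^g$ is supported on the group $g$ and $\|\xi^g\|_1\le\lambda$. If $\hat{\mathbf s}_{|g}\ne0$, then $\xi^g$ is nonnegative and has mass $\lambda$ on the largest entries of $\hat{\mathbf s}_{|g}$. Hence

$$\sum_{i\in A}(u_i-t)-\lambda F(A)\le\sum_{i\in A}(\hat s_i-t)\le\sum_i(\hat s_i-t)_+.$$

Equality holds throughout for $A=\hat A$, and it requires $A\supset\hat A$. Since $F$ is increasing, replacing $u_i-t$ by its positive part preserves the smallest maximizer.

Now let $X\le X'$ have smallest maximizers $A,A'$. Submodularity gives

$$X(A\setminus A')\le X'(A\setminus A')\le\lambda[F(A\cup A')-F(A')]\le\lambda[F(A)-F(A\cap A')].$$

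Thus $A\cap A'$ is also optimal for $X$, and $A\subset A'$. ∎

**Lemma A.2** (Ford–Fulkerson). *In a finite network with finite excesses and vacancies, a maximum flow exists. After it is pushed, no path of positive capacity joins a remaining excess to a remaining vacancy.*

We always use the maximum flow of least Euclidean norm. This choice is measurable and commutes with translations.

**Lemma A.3.** *On the grid $\{0,\dots,M-1\}^3$, every $Y$ has a flow $J_e=\sum_bg_{e,b}Y_b$ with net outflow $Y-\bar Y$, where $\sum_bg_{e,b}=0$ and $\sum_bg_{e,b}^2\le C$.*

*Proof.* Take the electrical flow with potential $\mathcal L^{-1}(Y-\bar Y)$, where $\mathcal L$ is the graph Laplacian. It vanishes for constant $Y$. The orthonormal cosine eigenvector with index $p\in\{0,\dots,M-1\}^3$ has eigenvalue at least $4|p|^2/M^2$. Its increments along edges are at most $C|p|M^{-5/2}$. Therefore $\sum_bg_{e,b}^2\le CM^{-1}\sum_{p\ne0}|p|^{-2}\le C$. ∎

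**Lemma A.4.** *Let $|Y_b|\le\theta$ for $b\in\mathbb Z^3$, and suppose every subfamily at mutual distances above 1000 is independent. Then, for finitely supported $g$,*

$$\mathbb P\Big(\big|\textstyle\sum_bg_b(Y_b-\mathbb EY_b)\big|>s\theta\|g\|_2\Big)\le Ce^{-s^2/C}.$$

*Proof.* Apply Hoeffding's inequality on each residue class modulo 1001. ∎

## Appendix B. Proposition

For a finite set $V$, let $\Phi_V^0$ be the maximum in (2) over $A\subset V$. Define $\Phi_V^1$ in the same way, charging only the windows contained in $V$. These problems describe the mask in $V$ when $X$ outside $V$ is zero or very large, respectively.

As a function of $X_i$, each $\Phi_V^\iota$ equals a constant plus $(X_i-\tau^\iota_{V,i})_+$. The threshold $\tau^\iota_{V,i}\in[0,\lambda|Q|]$ does not depend on $X_i$ and is continuous in $\lambda$. Pixel $i$ belongs to the smallest maximizer exactly when $X_i>\tau^\iota_{V,i}$. Put $G(y)=\mathbb P(X_i>y)$, which is continuous on $[0,\infty)$.

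**Proposition B.1.** *As $V$ increases to $\mathbb Z^3$, we have $\tau^1_{V,i}\uparrow\tau_i^1$ and $\tau^0_{V,i}\downarrow\tau^0_i\ge\tau_i^1$. Put $\rho^\iota=\mathbb EG(\tau^\iota_0)$. Then $\rho=\rho^0$ and $\nu=\rho^1-\rho^0$. In $\lambda$, the function $\rho^0$ is lower semicontinuous and $\rho^1$ is upper semicontinuous.*

*Proof.* By Lemma A.1, any data outside $V$ give a mask between the two extreme masks. Hence $\tau^1_{V,i}\le\tau^1_{V',i}\le\tau^0_{V',i}\le\tau^0_{V,i}$ for $V\subset V'$.

Averaging $\mathbb EG(\tau^0_{\Lambda_n,i})$ over $i$ gives $\rho=\rho^0$. Being undecided is the decreasing intersection of the events $\{\tau^1_{V,i}<X_i\le\tau^0_{V,i}\}$, which gives the formula for $\nu$. Finally, $\rho^0$ is a supremum and $\rho^1$ an infimum of continuous functions. ∎

We now verify Algorithm 1, for large $N_0$. The bad boxes of a small cluster are covered by 20 cubes of radius 1000. So the cluster has at most $C$ bad boxes and at most 160 blocks. A regular block therefore has at most $Cr$ shaded values. At least half of its boxes are retained, and these are good and lie outside all zones.

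**Proposition B.2.** *Step 4 is feasible and leaves capacity at least $c_j/2$ on open links. In Step 5, the sets $S^\pm$ lie within distance $r/2$ of the cluster's bad boxes.*

*Proof.* A grid edge lies on at most $M^4$ coordinate paths of a given order. The flow added to $J$ is thus at most $2|\Sigma_B|/M^2\le\theta_j$ on each edge. The redistribution within a box weights the path from $x$ by $z(x)/\mu_b(x)$, which has modulus at most $\theta_j$. A bond serves at most seven pairs of boxes. By (4), its load is at most $14\theta_jN^{1/10}\gamma_j\le c_j/2$. In particular, Step 4 changes each supply by at most 3.

Fix a small cluster. The total absolute supply of its dirty boxes is now some $D\le CN^4$. The two flows in Step 5 have total value at most $D$. Let $S$ be $S^+$ or $S^-$. We first record two consequences.

First, every auxiliary arc leaving $S^+$ or entering $S^-$ ends up saturated. The initial capacity of either cut equals the net flow across it, which is at most $D$. Call an open bond in the region *cut* if exactly one of its anchors is in $S$. Each cut bond contributes at least $c_j/4$ to this capacity, so

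$$\#\{\text{cut bonds}\}\le4D/c_j\le CN^5.\tag{6}$$

Second, Lemma A.2 gives $\pm z\ge\alpha$ on the anchors of $S^\pm$. The supply of each such anchor outside the dirty boxes has therefore moved by at least $\frac12\theta_{j+1}\mu_B(x)$, in the direction of that sign. For every block $B$ in the region,

$$\mu_B\{x:o_x\in S\}\le2D/\theta_{j+1}<1/2.\tag{7}$$

Suppose $S$ extends beyond distance $r/2$. Then it contains a path inside the zone joining a dirty anchor to a node beyond that distance. For each arc of this path between different sites, choose an end using (N3). For $S^+$, choose the end that reaches its anchor. For $S^-$, choose the end reached from its anchor.

The sites of the chosen ends form a chain. If such a site is a core site, its anchor belongs to $S$. Indeed, that anchor is free, and by (P1) a path of infinite capacity between free nodes has only free nodes.

The chain spans at least $r/3$ boxes in some coordinate, so it visits at least $r/18$ layers of boxes perpendicular to that coordinate. Discard the at most $C$ layers within distance 1 of a bad box of the cluster. By (P5), each remaining layer, or an adjacent one, contains a core anchor in $S$. The region has at most $C$ blocks, so some block $B$ has at least $r/C$ layers containing a core anchor in $S$.

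Since $r=N^6$, (6) shows that one of these layers of $B$ has no bad box and no cut bond. By (P4), all its core anchors belong to $S$. The same then holds for every perpendicular line of boxes in $B$ without a bad box or a cut bond. This excludes at most $CN^5$ of the $M^2$ lines. Hence

$$\mu_B\{x:o_x\in S\}\ge1-CN^5/M^2,$$

which contradicts (7). ∎

**Proposition B.3.** *Algorithm 1 turns a state of level $j$ into a state of level $j+1$.*

*Proof.* **(P1).** No new flow touches a previously trapped node. By Proposition B.2, all arcs between $S^\pm$ and other free nodes lie in the zone, where the auxiliary capacities are the true ones. Arcs into the old $T^-$ and out of the old $T^+$ already have capacity zero. Thus no arc of positive capacity leaves the new $T^+$ or enters the new $T^-$. Also $\pm z\ge\alpha\ge0$ on the anchors of $S^\pm$, and $|z|\le N+3+CN^4\le N_{j+1}$.

**(P2).** A bond that remains open avoids the zones. Its nodes stay free, and its capacity is at least $c_j-c_j/2-c_j/4=c_{j+1}$.

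**(P3).** Let $B$ be good. Its core avoids the zones. After Step 4, its free supply equals $\Sigma_B\mu_B$, except in bad boxes and their neighbors. Since $B$ is regular, those boxes are dirty boxes of a small cluster. Step 5 leaves $|z|\le\alpha$ at all free anchors of the region. By (5), $|z|\le\theta_{j+1}\mu_B$ at every free anchor of $B$.

**(P4).** Let $B,B'$ be equal or face-adjacent good blocks. Choose retained boxes $b\subset B$ and $b'\subset B'$ uniformly and independently. Independently choose a box $w\subset B$ uniformly, subject to two conditions: no coordinate of $w$ is shaded for $B$, and no coordinate of its translate $w'\subset B'$ is shaded for $B'$. There are at least $M^3/2$ choices.

Go from $b$ to $w$ one coordinate at a time, changing an unshaded coordinate of $b$ last. Go straight from $w$ to $w'$, and reach $b'$ by reversing the first rule. Every box on this route is retained. Each grid edge is used at most $50/M^2$ times in expectation: at most $24/M^2$ for each outer leg, and $2/M^2$ for the middle leg.

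Prefix one step from $b$ to itself. At each visit to a box, choose an independent site from its measure, and join successive sites using (P4) at level $j$. The endpoints have law $\mu_B\otimes\mu_{B'}$, and all bonds used remain open. The expected use of a bond is at most $400\gamma_j/M^2=\gamma_{j+1}$. Conditioning on the endpoints gives the required paths.

**(P5).** Consider a chain from a block to the outside of its neighborhood of 27 good blocks. Before coming within ten boxes of the outside, it takes at least $M/12$ values of some box coordinate. At most $Cr$ values are within 1 of a value shaded for one of these blocks. So the chain visits a box that is retained together with its 26 neighbors. Apply (P5) at level $j$ to that box. ∎

**Proposition B.4.** *Let $N_0$ be sufficiently large and put $\delta=1/(4N_0)$. Consider a lattice network with $|z|\le N_0$ in which the supply and outgoing capacities at each site are a fixed measurable function of a mark at that site. Let the marks be i.i.d. with law $\mathbb P_h$, continuous in total variation for $h\in[-2\delta,2\delta]$. Assume*

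$$\mathbb P_h(|z(0)-h|>\delta)\le N_0^{-35}\quad\text{for all such }h.\tag{8}$$

*Then there is $h_*\in[-2\delta,2\delta]$ at which the following hold.*

1. *At every level, the expected density of sites with a trapped node is at most $1/N_0$.*
2. *The expected absolute free supply per site tends to zero as $j\to\infty$.*

*Proof.* The algorithm does not involve $h$, and the state of level $j$ commutes with translations by $L_j\mathbb Z^3$.

The state at a $j$-box depends only on marks within 500 $j$-boxes. To see this inductively, explore a cluster until it is exhausted or 161 of its blocks have been found. In the second case it is not small. All decisions at a block therefore use the previous state within 400 blocks.

Put $M_j=N_j^7$. Let $p_j(h)$ be the probability that a $j$-box is bad, and put $\beta_j(h)=\mathbb E_hY_b/\theta_j$. The function $\beta_j$ is continuous, because $Y_b$ is a bounded function of finitely many marks. We construct nested closed intervals $I_j$ on which

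$$p_j\le M_j^{-5},\qquad|\beta_j|\le M_j^{-3/2},\tag{9}$$

with $\beta_j=-M_j^{-3/2}$ at the left endpoint and $\beta_j=M_j^{-3/2}$ at the right endpoint.

By (8), $p_0\le M_0^{-5}$ and $\pm\beta_0(\pm2\delta)\ge1/5$. Let $I_0$ end at the first point where $\beta_0=M_0^{-3/2}$, and begin at the last earlier point where $\beta_0=-M_0^{-3/2}$.

Now let $h\in I_j$. We have $\mathbb EJ_e=0$ and $|\mathbb E\Sigma_B|\le\theta_jM^{3/2}$, whereas $\theta_{j+1}=\theta_jM^{8/5}$. By Lemmas A.3 and A.4, (5) fails with probability at most

$$CM^3e^{-N^{1/5}/C}\le M^{-41}.$$

If a block is not regular, there are 21 bad boxes at mutual distances above 1000 within 400 blocks of it. By independence, this has probability at most $(CM^3p_j)^{21}\le CM^{-42}$. Hence $p_{j+1}\le M^{-40}=M_{j+1}^{-5}$.

If (5) holds and there is no bad box in $B$ or its neighbors, then $B$ is good and its new free supply is exactly $\Sigma_B$. The complementary event has probability at most $CM^{-2}$. Both $\Sigma_B$ and the new variable $Y_B$ are bounded by $M^3\theta_j$. Consequently

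$$|\beta_{j+1}-M^{7/5}\beta_j|\le CM^{-3/5}.$$

At the endpoints of $I_j$, the function $\beta_{j+1}$ thus has the sign of $\beta_j$, and modulus at least $M^{-1/10}/2>M_{j+1}^{-3/2}$. Choose $I_{j+1}\subset I_j$ as before.

Take $h_*\in\bigcap_jI_j$. Trapped nodes lie in zones, whose total expected density is at most

$$\sum_j(2N_j^6+1)^3N_j^{-35}\le1/N_0.$$

By (P1), (P3) and (9), the expected absolute free supply per site is at most $\theta_jL_j^{-3}+N_jM_j^{-5}$, which tends to zero. ∎

## Appendix C. Proof Details

### Proof of Theorem II.1

The frames decouple. Fix $\lambda$, and let $V$ be an $n\times n$ square in one frame. Only windows crossing its boundary distinguish the two extreme problems. Hence $\Delta=\Phi^1_V-\Phi^0_V$ lies in $[0,Kn]$, where $K$ depends on $Q$ and $\lambda$. Define

$$\zeta_{V,i}=\int_{\tau^1_{V,i}}^{\tau^0_{V,i}}G(1-G)\,dy\ \ge\ \zeta_i=\int_{\tau^1_i}^{\tau^0_i}G(1-G)\,dy.$$

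Let $W_i$ be the distribution function of $|u_i|$ evaluated at $|u_i|$, so that $W_i$ is uniform on $[0,1]$. For $0\le s\le1$, let $\mathbb P_s$ have density $\prod_{i\in V}(1+s(2W_i-1))$.

As a function of $X_i$, the variable $\Delta$ is a constant plus $\int_{\tau^1_{V,i}}^{\tau^0_{V,i}}\mathbf 1\{X_i>y\}\,dy$. Also $\mathbb E[(2W_i-1)\mathbf 1\{X_i>y\}]=G(y)(1-G(y))$. Differentiating the density gives

$$\frac{d}{ds}\mathbb E_s\Delta=\mathbb E_s\sum_{i\in V}\zeta_{V,i}.$$

Suppose $\mathbb E\zeta_0>0$. By the ergodic theorem, $\sum_i\zeta_{V,i}\ge n^2\mathbb E\zeta_0/2$ with probability tending to one. Fix $a>0$. For $s\le a/n$, the density has second moment $(1+s^2/3)^{n^2}\le e^{a^2}$. By Cauchy–Schwarz, the same event has $\mathbb P_s$-probability tending to one, uniformly in such $s$. Integration over $[0,a/n]$ yields

$$Kn\ge(1-o(1))\,an\,\mathbb E\zeta_0/2.$$

This fails for large $a$, so $\zeta_0=0$ almost surely. Since $G$ is continuous, $G(\tau_0^0)=G(\tau_0^1)$ almost surely. Thus $\rho^0=\rho^1$ for every $\lambda$, and Proposition B.1 gives both claims. ∎

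### Proof of Theorem II.2

Since $F$ is subadditive, the maximum in (2) is superadditive over disjoint boxes. Therefore $\phi(\lambda)=\lim n^{-3}\mathbb E\Phi_n(\lambda)$ exists. It is convex and 1-Lipschitz. Put $\epsilon=1/N_0$, with $N_0$ to be fixed at the end, and take $n$ divisible by $v$.

*Step 1: truncation.* In each cell, increase coordinates greedily to obtain a maximal vector $0\le X'\le X$ satisfying $X'(A)\le2mF(A)$ for all subsets $A$ of the cell. By submodularity, the union $E$ of the sets giving equality also gives equality. By maximality, $X'=X$ outside $E$. For every $A\subset\Lambda_n$,

$$X'(E\setminus A)\ge2m[F(E)-F(E\cap A)]\ge2m[F(A\cup E)-F(A)].$$

So for $\lambda\le2m$, the problems for $X$ and $X'$ both have maximizers containing all the sets $E$. Their values differ by $\sum_i(X_i-X_i')$, which does not depend on $\lambda$.

A cell meets at most $64v$ windows, so $\bar X'_x\le128m$. Also $X'=X$ on every cell with $\bar X_x\le2m$, since $F(A)\ge v$ for nonempty $A$.

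Add independent uniform variables on $[0,\kappa]$ to the $X_i'$, where $0<\kappa\le m\delta/14$. This changes the value per pixel by at most $\kappa$. Call the result $X''$ and its value $\Phi_n''$. The cell vectors of $X''$ are i.i.d. and have a density.

*Step 2: routing.* Build the network of Section II-B from $X''$, with $\lambda=m/(1+h/6)$. Its marks are the cell vectors of $X''/\lambda$, whose law is continuous in total variation. By (3),

$$|z|\le1600\le N_0,\qquad|z(x)-h|\le7|\bar X''_x/m-1|.$$

Since $v\ge k_1k_2k_3/64$, the weak law of large numbers gives (8) once the window volume exceeds some $V_0$, independent of $\kappa$. Let $\lambda_\kappa$ correspond to the point $h_*$ of Proposition B.4.

*Step 3: two nearly optimal masks.* Fix a level $j$ at $\lambda_\kappa$ and return to the original units. Let $Z$ be the total positive supply at the sites of the video, and let $\mathcal E$ be the total absolute free supply there. The total pushed flow is nonnegative on forward arcs.

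For $A\subset\Lambda_n$, consider the nodes reachable from $A$ by forward arcs. Their original supply is $X''(A)-\lambda_\kappa F(A)$, and no flow leaves them. Hence $\Phi_n''(\lambda_\kappa)\le Z$.

Now let $S$ be either $T^+$ or the complement of $T^-$. By (P1), $S$ is closed under forward arcs and no flow enters it. Restrict $S$ to the sites of the video. Let $A$ be its set of pixels and $3H$ its number of window copies. Its current supply is at least $Z-2\mathcal E$.

The flow entering a site from other sites is at most the demand $\lambda_\kappa v$ of its windows. So only $O(n^2)$ flow crosses the boundary of the video, and

$$X''(A)-\lambda_\kappa H\ge Z-2\mathcal E-O(n^2),\qquad F(A)\le H+O(n^2).$$

For every $\lambda\le2m$, it follows that

$$\Phi_n''(\lambda)\ge\Phi_n''(\lambda_\kappa)-(\lambda-\lambda_\kappa)H-2\mathcal E-O(n^2).$$

By Proposition B.4, $n^{-3}\mathbb EH$ is asymptotically at most $\epsilon$ for the first choice of $S$, and at least $1-\epsilon$ for the second. Take expectations, let $n\to\infty$, and then let $j\to\infty$, which removes $\mathcal E$. Finally let $\kappa\to0$ along a sequence with $\lambda_\kappa\to\lambda_c$. Then $|\lambda_c/m-1|\le\epsilon$, and

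$$\phi(\lambda)\ge\phi(\lambda_c)+\begin{cases}(1-\epsilon)(\lambda_c-\lambda),&\lambda<\lambda_c,\\-\epsilon(\lambda-\lambda_c),&\lambda>\lambda_c.\end{cases}\tag{10}$$

Convexity extends (10) beyond $2m$.

*Step 4: false alarms.* The mask $\hat A$ at weight $\lambda$ satisfies

$$\Phi_n(\lambda_c)\ge\Phi_n(\lambda)+(\lambda-\lambda_c)F(\hat A).$$

For $\lambda>\lambda_c$, (10) gives $n^{-3}\mathbb EF(\hat A)\le\epsilon+o(1)$. Since $|\hat A|\le F(\hat A)$, we get $\rho(\lambda)\le\epsilon$.

For $\lambda<\lambda_c$, (10) gives $n^{-3}\mathbb EF(\hat A)\ge1-\epsilon-o(1)$. Comparing $\hat A$ with the full video in (2) yields

$$\mathbb EX(\Lambda_n\setminus\hat A)\le\lambda\,\mathbb E[F(\Lambda_n)-F(\hat A)]\le(2m\epsilon+o(1))n^3.$$

Counting the pixels with $X_i>\sqrt\epsilon$ now gives $\rho(\lambda)\ge G(\sqrt\epsilon)-2m\sqrt\epsilon$.

Choose $N_0$ so large that this is at least $q-\varepsilon$ and that $\epsilon\le\varepsilon$. The semicontinuity in Proposition B.1 gives $\rho^0(\lambda_c)\le\varepsilon$ and $\rho^1(\lambda_c)\ge q-\varepsilon$. These are the remaining claims. ∎

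### Proof of Theorem II.3

Clip each $\eta_x$ to $[-8,8]$. For $|h|\le1$ this changes no maximizer, because changing one site changes $|\partial A|$ by at most 6. Let $\psi(h)$ be the limiting expected optimal value per site for the clipped field. It exists by superadditivity and is convex.

Add independent uniform variables on $[0,\kappa]$, with $0<\kappa\le\delta/2$, to obtain $\eta''$. Use the lattice network consisting only of anchors, with unit capacities on nearest-neighbor arcs and marks $z(x)=\eta_x''+h$. Their law is continuous in total variation, and (8) holds if $\delta_0\le\min\{\delta/2,N_0^{-35}\}$. Apply Proposition B.4.

The objective of a finite set is its supply minus its outgoing capacity, and pushing a flow leaves this unchanged. In the notation of Step 3, the optimum at $h_*$ is thus at most $Z$. Both $T^+\cap\Lambda_n$ and $\Lambda_n\setminus T^-$ attain at least $Z-2\mathcal E-O(n^2)$, since capacities never exceed 2. Their expected densities are asymptotically at most $\epsilon=1/N_0$ and at least $1-\epsilon$.

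Use these sets as competitors at other values of $h$, and take the same three limits. This gives $h_c$ with $|h_c|\le2\delta$ and

$$\psi(h)\ge\psi(h_c)+\begin{cases}-\epsilon(h_c-h),&h<h_c,\\(1-\epsilon)(h-h_c),&h>h_c.\end{cases}$$

The size of a maximizer is a subgradient in $h$ of the optimal value. The density bounds follow as in Step 4, on taking $N_0\ge1/\varepsilon$. ∎
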